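# Width in exchange for bits: the performance loss of ternary and sparse features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a given layer of $m$ full-precision features $\sigma(\mathbf u_i^{\sf T}\mathbf x)$, $\mathbf x\in\mathbb R^p$, can be reproduced by $Rm$ quantized or sparse features followed by a linear readout. The new weights may be fully optimized, every new neuron may have its own activation, and the readout coefficients are unrestricted. For Gaussian data and Gaussian $\mathbf u_i$ in high dimension, the smallest loss is governed by the tail of the Hermite expansion of $\sigma$ beyond a critical degree.

With $q$ weight levels per neuron, this degree is $\Theta(q^2\log R)$. With a fraction $\epsilon$ of zero weights per neuron, it is $(1+o(1))\log R/\beta(\epsilon)$ for an explicit function $\beta$. In particular, ternarizing a ReLU layer with mean squared error $\delta$ requires widening it by a factor $\exp(\Theta(\delta^{-2/3}))$, and this factor suffices. The lower bound for quantization also holds for deterministic weights, for arbitrary data with a Gaussian noise component, and, when $m\gg p$, after the best rotation of the input.

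## 1 Introduction

The map $\mathbf x\mapsto(\sigma(\mathbf u_i^{\sf T}\mathbf x))_{i\le m}$ accounts for much of the cost of random features methods (Rahimi & Recht, 2007) and of neural networks. Tiomoko Ali, Liao and Couillet (2022) proposed a multiplication-free substitute, Ternary Random Features (TRFs). These have weights in $\{-1,0,1\}$ up to scale, a fraction $\epsilon$ of which vanish, and the activation

$$\sigma^{ter}(y)=\mathbf 1_{y>s_+}-\mathbf 1_{y<s_-}.\tag{1}$$

They argue that, with $n\asymp p$ samples, the expected kernel matrix depends on $\sigma$ through two generalized Gaussian moments and a ridge term, so that matching these moments causes no loss. They hoped that this would lead to compression methods for neural networks in general. Gu et al. (2022) pursued that aim for deep tangent kernels.

These works compare two *distributions* of features. Compressing a network asks for more, because the particular features in use must be preserved. Rounding a typical weight vector to three levels turns it by a constant angle (Anderson & Berg, 2018). The usual remedy is to widen the compressed layer (Mishra et al., 2018; Golubeva et al., 2021). This raises the question that we answer here:

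> How much wider must a ternary, low-precision or sparse layer be in order to reproduce a given layer?

The answer depends on the higher Gaussian moments of $\sigma$. Each additional moment to be reproduced multiplies the required width by a constant. We determine the logarithm of this constant up to absolute factors for quantization, and exactly for sparsity.

### 1.1 Contributions

1. For $q$-level weights and a widening factor $R$, the critical Hermite degree is $\Theta(q^2\log R)$ (Theorem 1). For ReLU and large $R$, the optimal loss is of order $(q^2\log R)^{-3/2}$. For $q=3$ this order is attained by neurons of TRF type (Corollary 1).
2. For sparsity level $\epsilon$, the critical degree is asymptotically $\log R/\beta(\epsilon)$ (Theorem 2). This gives the optimal loss for ReLU together with its constant.
3. The bounds for quantization are non-asymptotic and apply to deterministic, for instance trained, weights under conditions that can be checked (Theorem 3). The lower bound extends to non-Gaussian data and to learned rotations (Corollaries 2 and 3).

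The bounds involve the ratio $R$, not the total width, for every $m$ polynomial in $p$. So sharing compressed neurons among many original neurons does not change the laws.

### 1.2 Related work

**Approximation by quantized networks.** Extra depth can replace precision at a modest cost (Ding et al., 2019; Güntürk & Li, 2021; Ou et al., 2024). Soltanalian (2026) and Patel & Soltanalian (2026) give sharp depth–precision laws for residual computations. For one hidden layer, the negative results known to us are non-universality statements. Ridge functions with finitely many directions are not dense (Lin & Pinkus, 1993), and Yayla et al. (2021) give a planar counterexample for binary weights. Grillo & Hofmann (2025) show that width cannot compensate for bounded in-degree in exact representation. None of these results gives the loss as a function of width in high dimension.

**Limitations of random features.** Features drawn independently of a ReLU neuron cannot approximate it efficiently (Yehudai & Shamir, 2019; Ghorbani et al., 2021). Here the features are chosen with full knowledge of the target, and the only obstacle is the format of their weights.

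**Techniques.** Our lower bounds combine random restrictions (Subbotovskaya, 1961) with a rank argument in the spirit of Nisan & Wigderson (1997). The reweighting that lets one restriction serve many neurons resembles the local filtering of Bennett et al. (1996). The constructions use Maurey's sampling argument (Pisier, 1981), polynomial interpolation, companding (Gray & Neuhoff, 1998), and sampling of entries according to their squares (Achlioptas & McSherry, 2007).

### 1.3 Notations and organization of the article

We use the normalized inner product $\langle\mathbf u,\mathbf v\rangle=\mathbf u^{\sf T}\mathbf v/p$, and $\|\cdot\|$ denotes the norm it induces on vectors and tensors. A unit vector thus has mean squared entry one. For matrices, $\|\cdot\|$ is the operator norm.

Throughout, $z\sim\mathcal N(0,1)$ has density $\varphi$, the $h_k$ are the orthonormal Hermite polynomials, and $\|\sigma\|^2=\mathbb E[\sigma(z)^2]$. Logarithms are natural. The constants $c,C>0$ are absolute unless stated otherwise.

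Section 2 sets up the problem, Section 3 states the theorems, and Section 4 draws consequences. All proofs are in the appendix.

## 2 System settings

Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p/p)$. The original layer has unit weight vectors $\mathbf u_1,\dots,\mathbf u_m$. The compressed layer has weights $\mathbf W=(\mathbf w_1,\dots,\mathbf w_N)$, where $N=Rm$ and $R$ is a positive integer. Each $\mathbf w_j$ belongs to a class $\mathcal W$, which is one of

$$\mathcal Q_q=\{\mathbf w:\ \mathbf w\text{ has at most }q\text{ distinct entries}\},\qquad \mathcal Z_\epsilon=\{\mathbf w:\ \mathbf w\text{ has at least }\epsilon p\text{ zero entries}\}.$$

In $\mathcal Q_q$ every neuron chooses its own levels. In $\mathcal Z_\epsilon$ the nonzero entries have full precision.

Let $\mathcal F(\mathbf W)$ be the $L^2$ closure of the set of sums $\sum_jg_j(\mathbf w_j^{\sf T}\mathbf x)$ with square-integrable terms. This allows all activations, biases and readout coefficients. With distances taken in $L^2$, define

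$$\mathcal L^{\rm lay}(\mathcal W,R)=\inf_{\mathbf W}\frac1m\sum_{i=1}^m{\rm dist}^2\big(\sigma(\mathbf u_i^{\sf T}\mathbf x),\mathcal F(\mathbf W)\big),$$

$$\mathcal L^{\rm net}(\mathcal W,R)=\mathbb E_{\boldsymbol\alpha}\inf_{\mathbf W}{\rm dist}^2\Big(\frac1{\sqrt m}\sum_{i=1}^m\alpha_i\sigma(\mathbf u_i^{\sf T}\mathbf x),\mathcal F(\mathbf W)\Big),$$

where $\boldsymbol\alpha$ is uniform on $\{\pm1\}^m$. The first loss asks for the whole layer. The second asks only for the output of one network. It is the excess risk that remains on labels generated by that network, whatever the training algorithm and the sample size.

Exchanging the expectation and the infimum gives $\mathcal L^{\rm net}\le\mathcal L^{\rm lay}$. We prove the lower bounds for $\mathcal L^{\rm net}$, in fact for every $\boldsymbol\alpha$, and the upper bounds for $\mathcal L^{\rm lay}$. The symbol $\mathcal L$ therefore stands for either loss.

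**Assumption 1 (On the original weights).** The $\mathbf u_i$ are independent standard Gaussian vectors rescaled to unit norm, and $1\le m\le p^d$ for a fixed integer $d$.

**Assumption 2 (On the activation function).** $\|\sigma\|<\infty$.

We write $\hat\sigma_k=\mathbb E[\sigma(z)h_k(z)]$. This is the $k$-th generalized Gaussian moment $\mathbb E[\sigma^{(k)}(z)]$ divided by $\sqrt{k!}$. For real $K\ge0$, put

$$D_\sigma(K)=\sum_{k>K}\hat\sigma_k^2 .$$

**Remark 1 (On the model).** The depth is kept fixed. With an extra linear layer before the activation, one could rebuild full-precision weights from their ternary digits. Sparsity is imposed on each neuron, as in TRFs, since a global constraint could be met by adding zero neurons.

## 3 Main results

**Theorem 1 (Width versus precision).** *Let Assumptions 1 and 2 hold and fix $q\ge2$. Almost surely, for all large $p$,*

$$\tfrac14D_\sigma\big(6d+2+32q^2\log(3R)\big)\ \le\ \mathcal L(\mathcal Q_q,R)\ \le\ D_\sigma\big(cq^2\log R\big)+CR^{-1/25}\|\sigma\|^2 .$$

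*The lower bound holds for every $R$, and the upper bound for every $R\le p^{1/q^3}$. The upper bound uses one fixed alphabet, which is $\{\pm1\}$ for $q=2$ and $\{0,\pm1\}$ for $q=3$.*

For sparsity the two sides agree to first order. Given $\epsilon\in(0,1)$, let $\lambda>0$ be the unique solution of the first equation below, and define $\beta(\epsilon)$ by the second:

$$\mathbb E\min(1,z^2/\lambda)=1-\epsilon,\qquad \beta(\epsilon)=\mathbb E\big[z^2\log(\lambda/z^2)\,\mathbf 1_{z^2<\lambda}\big].\tag{2}$$

**Theorem 2 (Width versus sparsity).** *Let Assumptions 1 and 2 hold and let $\epsilon,\delta\in(0,1)$. There are $R_0,c_0>0$, depending only on $\epsilon,\delta,d$, such that for each $R\ge R_0$, almost surely for all large $p$,*

$$(1-\delta)\,D_\sigma\Big(\frac{(1+\delta)\log R}{\beta(\epsilon)}\Big)\ \le\ \mathcal L(\mathcal Z_\epsilon,R)\ \le\ D_\sigma\Big(\frac{(1-\delta)\log R}{\beta(\epsilon)}\Big)+R^{-c_0}\|\sigma\|^2 .$$

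For $\sigma=h_k$ with $k$ large, the loss thus drops from nearly one to nearly zero at $R=e^{(\beta(\epsilon)+o(1))k}$. Numerically, $\beta(0.5)\approx0.17$ and $\beta(0.9)\approx1.57$.

The lower bounds do not follow from the angle between $\mathbf u_i$ and $\mathcal W$. Any $k+1$ pairwise non-parallel vectors in a plane containing $\mathbf u_i$ reproduce $h_k(\mathbf u_i^{\sf T}\mathbf x)$ exactly, however far they are from $\mathbf u_i$. The angle also suggests the wrong exponent, about $0.07$ for $\epsilon=0.5$.

Our proof instead applies a random sequence of linear tests, each of which may annihilate a compressed neuron. Every original neuron reweights the tests so that it survives them. A dimension count then compares the two groups of survivors (Lemma 2).

Theorem 1 is a special case of a deterministic statement. Let $\mathbf G_t=\{\langle\mathbf u_i,\mathbf u_j\rangle^t\}_{i,j=1}^m$.

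**Theorem 3 (Deterministic weights).** *Let $\mathbf u_1,\dots,\mathbf u_m$ be any unit vectors, let $q\ge 2$, and let Assumption 2 hold.*

*(a) Suppose that $\|\mathbf G_t-\mathbf I_m\|\le1/2$ for some integer $t\ge0$. Suppose also that no interval of length $\Delta>0$ contains more than $p/(4q)$ entries of any $\mathbf u_i$. Then, for every $R$,*

$$\mathcal L(\mathcal Q_q,R)\ge\tfrac14D_\sigma(K^*),\qquad K^*=2t+8\Delta^{-2}\log(3R).$$

*(b) Suppose that $\frac1p\sum_au_{ia}^4\le\kappa$ for all $i$, and that $p\ge R^{q^3}$. Then*

$$\mathcal L(\mathcal Q_q,R)\le D_\sigma\Big(\frac{q^2\log R}{1600\,\kappa}\Big)+CR^{-1/25}\|\sigma\|^2 .$$

Part (b) is achieved by running Algorithm 1 on each neuron. Random rounding is unbiased only for entries within the range of the alphabet. The algorithm therefore shrinks the large entries along a polynomial curve, rounds several points of the curve, and lets the readout extrapolate back.

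**Algorithm 1 (Quantization by widening).**

*Input:* a unit vector $\mathbf u$, the activation $\sigma$, and $q$, $\kappa$, $R\ge e^{10}$.

1. Set $B=\max(1,\lfloor(q-1)/2\rfloor)$ and $\mathcal A=\{\pm j/(B+1-j):0\le j\le B\}$. If $q=2$, remove $0$ from $\mathcal A$.
2. Set $K=B^2\log R/(100\kappa)$, $J=\lfloor(\log R)/10\rfloor$ and $n=\lfloor R/(J+1)\rfloor$.
3. Let $\nu_a\ge0$ be the least integer with $|u_a|\le2^{\nu_a}B$, and put $\mathbf u(\vartheta)=(\vartheta^{\nu_a}u_a)_{a\le p}$.
4. For $0\le l\le J$, let $\vartheta_l=l/(2J)$. Let $\Lambda_l$ be the value at $1$ of the $l$-th Lagrange basis polynomial for these nodes.
5. For each $l$, draw independent vectors $\mathbf w_{l1},\dots,\mathbf w_{ln}$. Each is obtained by rounding the entries of $\mathbf u(\vartheta_l)$, independently and without bias, to neighbouring points of $\mathcal A$.

*Output:*

$$\sum_{l,j}\frac{\Lambda_l}{n}\sum_{k\le K}\hat\sigma_k\|\mathbf w_{lj}\|^k\,h_k\big(\mathbf w_{lj}^{\sf T}\mathbf x/\|\mathbf w_{lj}\|\big),$$

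where a zero vector contributes only the term $k=0$.

## 4 Consequences

### 4.1 The cost of compressing a ReLU layer

**Corollary 1 (ReLU layers and TRFs).** *Let $\sigma(y)=\max(y,0)$ and let Assumption 1 hold. The following hold almost surely.*

*(i) For fixed $q\ge2$ and $R\ge q^{100}$, and all large $p$,*

$$c\,(q^2\log R)^{-3/2}\le\mathcal L(\mathcal Q_q,R)\le C\,(q^2\log R)^{-3/2}.$$

*For $\sigma={\rm sign}$, the same holds with exponent $-1/2$.*

*(ii) For $q=3$, the upper bound is attained with weights in $\{0,\pm1\}$ and activations (1), with thresholds depending on the neuron.*

*(iii) As $R\to\infty$, both $\liminf_p\mathcal L(\mathcal Z_\epsilon,R)$ and $\limsup_p\mathcal L(\mathcal Z_\epsilon,R)$ equal*

$$(1+o(1))\,\frac23\Big(\frac{\beta(\epsilon)}{2\pi\log R}\Big)^{3/2}.$$

**Computational and storage complexity.** A layer with $b$-bit weights uses $Rb$ bits per original weight. In the range of (i), its optimal loss is determined up to constants by

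$$b+\tfrac12\log_2\log R .$$

Removing one bit is thus compensated by raising $R$ to the fourth power.

Suppose that a loss $\delta$ is required for ReLU. With $R=1$, it suffices to use $\frac12\log_2(1/\delta)+O(1)$ bits per weight, because a Gaussian variable has a $q$-level quantizer with distortion $O(q^{-2})$ (Gray & Neuhoff, 1998). A ternary layer needs $\exp(\Theta(\delta^{-2/3}))$ weights per original weight.

### 4.2 Other data and rotated inputs

**Corollary 2 (Beyond Gaussian data).** *Replace $\mathbf x$ by $\mathbf x_0+\varsigma\mathbf x$, where $\varsigma>0$ and $\mathbf x_0$ is any independent random vector with $\mathbb E(\mathbf u_i^{\sf T}\mathbf x_0)^2\le V$ for all $i$. Under the hypotheses of Theorem 3(a), a ReLU layer satisfies*

$$\mathcal L(\mathcal Q_q,R)\ge c_1(1+K^*)^{-3/2},$$

*where $c_1>0$ depends only on $\varsigma$ and $V$.*

This covers the Gaussian mixtures of Tiomoko Ali et al. (2022) whenever their class covariances satisfy $\mathbf C_a\succeq\varsigma^2\mathbf I_p$.

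Practical quantizers often rotate the input first, by a random (Chee et al., 2023) or learned (Liu et al., 2025) orthogonal matrix. A rotation independent of the weights preserves Assumption 1. For wide layers, a learned one does not change the law either.

**Corollary 3 (Learned rotations).** *Let Assumptions 1 and 2 hold, fix $q\ge2$, and let $m/p\to\infty$. Almost surely, for all large $p$, all $R$ and all orthogonal matrices $\mathbf O$,*

$$\mathcal L(\mathbf O^{\sf T}\mathcal Q_q,R)\ge\tfrac18D_\sigma\big(6d+2+512q^2\log(6R)\big).$$

## 5 Conclusion

In high dimension, ternary and sparse features can reproduce a typical layer to any accuracy. The required widening is exponential in the Hermite degree to be reached, at rate $\Theta(q^{-2})$ for $q$ levels and at rate exactly $\beta(\epsilon)$ for sparsity $\epsilon$.

Three questions remain open. The exact rate for quantization is unknown, and our constants for it are far apart. For very smooth activations such as the cosine, the polynomially small terms dominate the upper bounds, so our two bounds on the loss need not match. Finally, the lower bounds do not cover general vector quantizers.

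## A Appendix

### A.1 Notes on the working assumptions

Theorems 1 and 2 use Assumption 1 only through the following facts, which hold almost surely.

- **(G1)** The empirical distribution function of the entries of $\mathbf u_i$ converges to that of $z$, uniformly in its argument and in $i$.
- **(G2)** For large $p$, $\max_i\frac1p\sum_au_{ia}^4\le4$.
- **(G3)** With $t=3d+1$, we have $\|\mathbf G_t-\mathbf I_m\|\to0$.

For a standard Gaussian vector, a fixed deviation of the empirical distribution function has exponentially small probability, by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. A fixed deviation of the second or fourth empirical moment has probability smaller than any power of $p$, by Markov's inequality with high moments. A union bound over $i$ and the Borel–Cantelli lemma give (G1) and (G2).

For $i\ne j$ we have $\mathbb P(|\langle\mathbf u_i,\mathbf u_j\rangle|>p^{-1/3})\le2e^{-p^{1/3}/2}$. Hence eventually $\|\mathbf G_t-\mathbf I_m\|\le mp^{-t/3}\le p^{-1/3}$, which gives (G3).

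### A.2 Auxiliary results and proofs

For a given $\mathbf W$, let

$$E_k={\rm span}\{\mathbf w_j^{\otimes k}:j\le N\},\qquad e_k(i)={\rm dist}^2(\mathbf u_i^{\otimes k},E_k)\in[0,1].$$

**Lemma 1 (Reduction to tensors).**

*(i) ${\rm dist}^2(\sigma(\mathbf u_i^{\sf T}\mathbf x),\mathcal F(\mathbf W))=\sum_k\hat\sigma_k^2e_k(i)$.*

*(ii) $e_k(i)$ is nondecreasing in $k$.*

*(iii) For all $\sigma_1,\dots,\sigma_m$ satisfying Assumption 2, with Hermite coefficients $\hat\sigma_{i,k}$, and all $t\ge0$,*

$${\rm dist}^2\Big(\sum_i\sigma_i(\mathbf u_i^{\sf T}\mathbf x),\mathcal F(\mathbf W)\Big)\ge\lambda_{\min}(\mathbf G_t)\sum_{k\ge t}\sum_i\hat\sigma_{i,k}^2\,e_{k-t}(i).$$

*Proof.* The Wiener chaos decomposition (Janson, 1997) is an isometry from $L^2$ onto the orthogonal sum of the spaces of symmetric $k$-tensors. It sends $h_k(\mathbf v^{\sf T}\mathbf x)$ to $\mathbf v^{\otimes k}$ for every unit vector $\mathbf v$. Expanding each $g_j$ in Hermite polynomials shows that $\mathcal F(\mathbf W)$ corresponds to $\bigoplus_kE_k$. This gives (i).

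Contracting one index with $\mathbf u_i$ does not increase norms. It maps $\mathbf u_i^{\otimes(k+1)}$ to $\mathbf u_i^{\otimes k}$ and $E_{k+1}$ into $E_k$. This gives (ii).

For (iii) we may assume that $\mathbf G_t$ is invertible. The tensors $\boldsymbol\phi_i=\sum_j(\mathbf G_t^{-1})_{ij}\mathbf u_j^{\otimes t}$ satisfy $\langle\boldsymbol\phi_i,\mathbf u_j^{\otimes t}\rangle=\mathbf 1_{i=j}$ and have Gram matrix $\mathbf G_t^{-1}$.

Let $k\ge t$, $\mathbf T\in E_k$ and $\mathbf Y=\sum_i\hat\sigma_{i,k}\mathbf u_i^{\otimes k}-\mathbf T$. Let $\mathbf Y_i$ be the contraction of the first $t$ indices of $\mathbf Y$ with $\boldsymbol\phi_i$. Then $\mathbf Y_i\in\hat\sigma_{i,k}\mathbf u_i^{\otimes(k-t)}+E_{k-t}$, so

$$\sum_i\hat\sigma_{i,k}^2e_{k-t}(i)\le\sum_i\|\mathbf Y_i\|^2\le\|\mathbf G_t^{-1}\|\,\|\mathbf Y\|^2 .$$

Minimize over $\mathbf T$ and sum over $k$. ∎

The next lemma is the core of both lower bounds.

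**Lemma 2 (Reweighted random restrictions).** *Let $(\ell_\omega)_{\omega\in\Omega}$ be finitely many linear forms on $\mathbb R^p$, and let $*$ be an extra symbol. For each $i$, let $P_i$ be a probability measure on $\Omega\cup\{*\}$ such that $P_i(\omega)=0$ whenever $\ell_\omega(\mathbf u_i)=0$, and*

$$\sum_{\omega\in\Omega:\,P_i(\omega)>0}P_i(\omega)\frac{\ell_\omega(\mathbf v)^2}{\ell_\omega(\mathbf u_i)^2}\le\|\mathbf v\|^2\qquad\text{for all }\mathbf v.\tag{3}$$

*Let $Q$ be a nonnegative measure on $\Omega\cup\{*\}$ such that*

$$Q(*)+Q\{\omega\in\Omega:\ell_\omega(\mathbf w_j)\ne0\}\le\theta\qquad\text{for all }j.\tag{4}$$

*Then, for all integers $t,r\ge0$ and all $A>0$,*

$$\sum_i\big(1-e_{t+r}(i)\big)\le A\|\mathbf G_t\|N\theta^r+\sum_iP_i^{\otimes r}\big\{\boldsymbol\omega:P_i^{\otimes r}(\boldsymbol\omega)>A\,Q^{\otimes r}(\boldsymbol\omega)\big\}.$$

*Proof.* For $\boldsymbol\omega=(\omega_1,\dots,\omega_r)$, let $S(\boldsymbol\omega)$ be the set of $j$ such that $\ell_{\omega_l}(\mathbf w_j)\ne0$ whenever $\omega_l\ne*$. Let

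$$E(\boldsymbol\omega)={\rm span}\{\mathbf w_j^{\otimes t}:j\in S(\boldsymbol\omega)\},$$

and let $\psi_i(\boldsymbol\omega)\in[0,1]$ be the squared norm of the projection of $\mathbf u_i^{\otimes t}$ on $E(\boldsymbol\omega)$.

The operator $\sum_i\mathbf u_i^{\otimes t}\langle\mathbf u_i^{\otimes t},\cdot\rangle$ has norm $\|\mathbf G_t\|$, and $\dim E(\boldsymbol\omega)\le|S(\boldsymbol\omega)|$. This gives the first inequality below, and (4) gives the second:

$$\sum_i\psi_i(\boldsymbol\omega)\le\|\mathbf G_t\|\,|S(\boldsymbol\omega)|,\qquad\sum_{\boldsymbol\omega}Q^{\otimes r}(\boldsymbol\omega)|S(\boldsymbol\omega)|\le N\theta^r .\tag{5}$$

Now fix $i$. The difference of the two sides of (3) is a nonnegative quadratic form, hence a sum of squares. So $\|\mathbf v\|^2=\sum_ff(\mathbf v)^2$ for a finite list of linear forms $f$. The list contains the forms $\sqrt{P_i(\omega)}\,\ell_\omega/\ell_\omega(\mathbf u_i)$, which we label $\omega$, and some others, which we label $*$. The sum of $f(\mathbf u_i)^2$ over the forms with a given label is the $P_i$-mass of that label. For the label $*$, this uses $\|\mathbf u_i\|=1$.

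Let $\mathbf T=\sum_jb_j\mathbf w_j^{\otimes(r+t)}$. The map $\mathbf v\mapsto(f(\mathbf v))_f$ is an isometry. Applying it to each of the first $r$ indices gives

$$\|\mathbf u_i^{\otimes(r+t)}-\mathbf T\|^2=\sum_{f_1,\dots,f_r}\Big\|\prod_lf_l(\mathbf u_i)\,\mathbf u_i^{\otimes t}-\sum_jb_j\prod_lf_l(\mathbf w_j)\,\mathbf w_j^{\otimes t}\Big\|^2 .$$

If $f_1,\dots,f_r$ have labels $\boldsymbol\omega$, the sum over $j$ lies in $E(\boldsymbol\omega)$. The corresponding term is therefore at least $\prod_lf_l(\mathbf u_i)^2\,(1-\psi_i(\boldsymbol\omega))$. Summing these terms and minimizing over $\mathbf T$ yields

$$1-e_{t+r}(i)\le\sum_{\boldsymbol\omega}P_i^{\otimes r}(\boldsymbol\omega)\psi_i(\boldsymbol\omega)\le A\sum_{\boldsymbol\omega}Q^{\otimes r}(\boldsymbol\omega)\psi_i(\boldsymbol\omega)+P_i^{\otimes r}\{P_i^{\otimes r}>A\,Q^{\otimes r}\}.$$

Sum over $i$ and use (5). ∎

### A.3 Proof of Theorems 3 and 1

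**Theorem 3(a).** Take $\Omega=\{1,\dots,p\}^2$ and $\ell_{ab}(\mathbf v)=v_a-v_b$. With $\eta=q\Delta^2/4$, set

$$P_i(a,b)=\frac\eta{p^2}\,\mathbf 1_{|u_{ia}-u_{ib}|\ge\Delta}.$$

Cutting the line into intervals of length $\Delta$ on both sides of $u_{ia}$ gives

$$\frac1p\sum_b\frac{\mathbf 1_{|u_{ia}-u_{ib}|\ge\Delta}}{(u_{ia}-u_{ib})^2}\le\frac2{4q}\sum_{j\ge1}\frac1{(j\Delta)^2}=\frac{\pi^2}{12q\Delta^2}.$$

Since $(v_a-v_b)^2\le2v_a^2+2v_b^2$, the left side of (3) is at most

$$4\eta\cdot\frac{\pi^2}{12q\Delta^2}\|\mathbf v\|^2=\frac{\pi^2}{12}\|\mathbf v\|^2 .$$

So (3) holds. Taking $\mathbf v=\mathbf u_i$ shows that $P_i(\Omega)<1$, and we give the remaining mass to $*$.

At most a fraction $1/(2q)$ of the pairs satisfy $|u_{ia}-u_{ib}|<\Delta$. Hence every $P_i$ is bounded pointwise by the measure

$$Q(a,b)=\frac\eta{p^2},\qquad Q(*)=1-\eta\Big(1-\frac1{2q}\Big).$$

By the Cauchy–Schwarz inequality, a vector in $\mathcal Q_q$ has $w_a=w_b$ for at least $p^2/q$ ordered pairs. So (4) holds with

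$$\theta=Q(*)+\eta\Big(1-\frac1q\Big)=1-\frac\eta{2q}=1-\frac{\Delta^2}8 .$$

With $A=1$, the last sum in Lemma 2 vanishes, and we obtain

$$\sum_i\big(1-e_{t+r}(i)\big)\le\|\mathbf G_t\|\,N\,e^{-r\Delta^2/8}.\tag{6}$$

Since $\|\mathbf G_t\|\le3/2$ and $N=Rm$, it follows that

$$\frac1m\sum_ie_{k-t}(i)\ge\frac12\qquad\text{for all }k>K^*.\tag{7}$$

Lemma 1(iii), with $\sigma_i=\alpha_i\sigma/\sqrt m$ and $\lambda_{\min}(\mathbf G_t)\ge1/2$, now gives the claim. ∎

**Theorem 3(b).** Since $\mathcal L\le\|\sigma\|^2$, we may assume $R\ge e^{10}$. Fix $\mathbf u=\mathbf u_i$ and use the notation of Algorithm 1. Note that $\kappa\ge1$ and $q/4\le B\le q$. Fix an integer $k\le K$ and let $\mathbf F(\vartheta)=\mathbf u(\vartheta)^{\otimes k}$. This is a polynomial in $\vartheta$ with $\mathbf F(1)=\mathbf u^{\otimes k}$.

*Extrapolation.* If $\nu_a\ge1$, then $2^{\nu_a}<2|u_a|/B$. For complex $\vartheta$ with $|\vartheta|=2$ we thus have $\|\mathbf u(\vartheta)\|^2\le1+4\kappa/B^2$, and so

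$$\|\mathbf F(\vartheta)\|\le e^{2\kappa K/B^2}=R^{1/50}.$$

With $\Pi(\vartheta)=\prod_l(\vartheta-\vartheta_l)$, the residue theorem gives

$$\mathbf F(1)-\sum_l\Lambda_l\mathbf F(\vartheta_l)=\frac1{2\pi\mathrm i}\oint_{|\vartheta|=2}\frac{\Pi(1)}{\Pi(\vartheta)}\,\frac{\mathbf F(\vartheta)}{\vartheta-1}\,d\vartheta .$$

Here $|\Pi(1)|\le1$ and $|\Pi(\vartheta)|\ge(3/2)^{J+1}\ge R^{1/25}$. Therefore

$$\Big\|\mathbf u^{\otimes k}-\sum_l\Lambda_l\mathbf F(\vartheta_l)\Big\|\le2R^{-1/50}.\tag{8}$$

Moreover $|\Lambda_l|\le(2J)^J/(l!\,(J-l)!)$, so

$$\sum_l|\Lambda_l|\le\frac{(4J)^J}{J!}\le(4e)^J\le R^{0.24}.\tag{9}$$

*Rounding.* For $\vartheta\in[0,1/2]$, the $a$-th entry of $\mathbf u(\vartheta)$ has modulus at most $\min(B,|u_a|)$. Since $\max\mathcal A=B$, the rounding is well defined.

The points $y_j=j/(B+1-j)$ satisfy, for $0\le j<B$,

$$y_{j+1}-y_j=\frac{B+1}{(B+1-j)(B-j)}\le\frac{2(1+y_j)^2}{B+1}.$$

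Rounding a number $y$ thus has variance at most $(1+|y|)^4/B^2$. This also holds for $q=2$, where the variance is at most one. Using $(1+|y|)^4\le8(1+y^4)$, we get $\mathbb E\|\mathbf w_{lj}\|^2\le1+16\kappa/B^2$.

Let $\mathbf T_l=\frac1n\sum_j\mathbf w_{lj}^{\otimes k}$. An entry of $\mathbf T_l$ with distinct indices $a_1,\dots,a_k$ is an unbiased estimate of the same entry of $\mathbf F(\vartheta_l)$. Its variance is at most $\frac1n\prod_s\mathbb E[(\mathbf w_{l1})_{a_s}^2]$. The other entries form a fraction at most $k^2/p$ of all entries, and each has error at most $2B^k$. Hence

$$\mathbb E\|\mathbf T_l-\mathbf F(\vartheta_l)\|^2\le\frac{R^{0.16}}n+\frac{4K^2B^{2K}}p\le CR^{-0.8}.\tag{10}$$

The last step uses $n\ge R/\log R$, the bound $4K^2B^{2K}\le(eB)^{2K}\le R^{q^3/50}$, and $p\ge R^{q^3}$.

*Conclusion.* By (8), (9), (10) and Minkowski's inequality,

$$\mathbb E\Big\|\mathbf u^{\otimes k}-\sum_l\Lambda_l\mathbf T_l\Big\|^2\le CR^{-1/25}\qquad\text{for all }k\le K.$$

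The output of Algorithm 1 has degree-$k$ component $\hat\sigma_k\sum_l\Lambda_l\mathbf T_l$. Its expected squared error is thus at most $D_\sigma(K)+CR^{-1/25}\|\sigma\|^2$, and some realization achieves this bound. It uses $n(J+1)\le R$ neurons, and $K\ge q^2\log R/(1600\kappa)$. Repeat the construction for each $i$. ∎

**Theorem 1.** An interval of length $\Delta=1/(2q)$ has Gaussian measure less than $1/(5q)$. By (G1)–(G3), Theorem 3 applies for large $p$ with this $\Delta$, with $t=3d+1$, and with $\kappa=4$. ∎

### A.4 Proof of Theorem 2

Write $\beta=\beta(\epsilon)$ and $t=3d+1$.

**Lower bound.** In Lemma 2 take $\Omega=\{1,\dots,p\}$, $\ell_a(\mathbf v)=v_a$, and

$$P_i(a)=\frac{\min(u_{ia}^2,\lambda)}p,\qquad Q(a)=\frac\lambda p,\qquad Q(*)=1-\lambda(1-\epsilon).$$

The remaining mass of $P_i$ goes to $*$. By (2), $Q(*)=1-\mathbb E\min(z^2,\lambda)>0$. Condition (3) holds because $P_i(a)\le u_{ia}^2/p$. Condition (4) holds on $\mathcal Z_\epsilon$ with $\theta=1$.

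We have $P_i(a)/Q(a)=\min(1,u_{ia}^2/\lambda)$, and (G1) gives $P_i(*)/Q(*)\to1$. By (G1) again, the law of $\log(P_i/Q)$ under $P_i$ converges weakly, uniformly in $i$, to the law of

$$Y=\log\min(1,y^2/\lambda),\qquad\text{where }y\text{ has density }y^2\varphi(y).$$

Indeed, on $\{y^2<\lambda\}$ the weight $\min(y^2,\lambda)$ equals $y^2$, and all the remaining mass corresponds to the value $0$. By (2), $\mathbb EY=-\beta$.

Set

$$\beta'=\frac\beta{1+\delta/2},\qquad r=\Big\lceil\frac{\log(4R/\delta)}{\beta'}\Big\rceil,\qquad A=e^{-\beta'r}.$$

Let $Y_1,\dots,Y_r$ be independent copies of $Y$. Lemma 2, (G3) and the portmanteau theorem give

$$\limsup_{p\to\infty}\ \sup_{\mathbf W}\ \frac1m\sum_i\big(1-e_{t+r}(i)\big)\le\frac\delta4+\mathbb P(Y_1+\dots+Y_r\ge-\beta'r).$$

For $R\ge R_0$, the last probability is at most $\delta/4$ by the law of large numbers, and also $2t+r\le(1+\delta)\log R/\beta$. Lemma 1(ii), Lemma 1(iii) and (G3) then give, for large $p$,

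$$\mathcal L\ge(1-\delta)D_\sigma(2t+r)\ge(1-\delta)D_\sigma\big((1+\delta)\log R/\beta\big).$$

**Upper bound.** We average random masks of each weight vector. Before averaging, we remove by interpolation the tensor entries whose variance is too large.

*The mask probabilities.* Choose $\gamma>0$ with $\beta/(\beta+5\gamma)\ge1-\delta$. For a positive integer $L$, define

$$\rho_0(y)=\min(1,y^2/\lambda),\qquad\nu(y)=\min\Big(L,\ 1+\Big\lceil\frac1\gamma\log\frac1{\rho_0(y)}\Big\rceil\Big),\qquad\rho(y)=e^{-\gamma\nu(y)},$$

with $\nu(0)=L$. Since $\rho\le e^{-\gamma}\rho_0+e^{-\gamma L}$, we can fix $L$ so that $\mathbb E\rho(z)<1-\epsilon$. We also have $\mathbb E[z^2\gamma\nu(z)]\le\beta+2\gamma$.

The function $\nu$ is bounded and has finitely many jumps. By (G1) and (G2), there is $\epsilon'>\epsilon$ such that, for large $p$ and every $\mathbf u=\mathbf u_i$,

$$\frac1p\sum_a\rho(u_a)\le1-\epsilon',\qquad\frac1p\sum_au_a^2\,\gamma\nu(u_a)\le\beta+3\gamma.\tag{11}$$

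*Light tuples.* Let $K=\lfloor\log R/(\beta+5\gamma)\rfloor$. Call a tuple $\mathbf a=(a_1,\dots,a_K)$ *light* if

$$\gamma\sum_l\nu(u_{a_l})\le(\beta+4\gamma)K .$$

Consider the product probability measure $\mathbb P_{\mathbf u}(\mathbf a)=\prod_l(u_{a_l}^2/p)$. By (11) and Hoeffding's inequality, the tuples that are not light have mass at most $e^{-2K/L^2}$. By (G2), the tuples with a repeated index have mass at most $4K^2/p$.

*One mask.* Draw independent Bernoulli variables $\xi_a$ with means $\rho(u_a)$, and set $w_a=u_a\xi_a/\rho(u_a)$. Let $\mathbf T$ be $\mathbf w^{\otimes K}$ with all entries that are not light set to zero.

Put $\mathbf w(\vartheta)=(\vartheta^{\nu(u_a)}w_a)_{a\le p}$. Then $\mathbf w(\vartheta)^{\otimes K}$ is a polynomial in $\vartheta$ of degree at most $KL$. The tensor $\mathbf T$ is the sum of its coefficients of degree at most $(\beta+4\gamma)K/\gamma$. By interpolation, $\mathbf T$ is a linear combination of $KL+1$ tensors $\mathbf w(\vartheta)^{\otimes K}$. Each of these vectors $\mathbf w(\vartheta)$ vanishes wherever $\xi_a=0$.

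*Averaging.* Let $\bar{\mathbf T}$ be the mean of $n=\lfloor R/(KL+1)\rfloor$ independent copies of $\mathbf T$. It uses at most $R$ neurons. We have

$$\|\bar{\mathbf T}-\mathbf u^{\otimes K}\|^2=\sum_{\mathbf a}\mathbb P_{\mathbf u}(\mathbf a)(\bar Z_{\mathbf a}-1)^2,$$

where $\bar Z_{\mathbf a}$ is the mean of $n$ copies of

$$Z_{\mathbf a}=\mathbf 1_{\mathbf a\text{ light}}\prod_l\frac{\xi_{a_l}}{\rho(u_{a_l})}\in[0,e^{\gamma LK}].$$

For a light tuple with distinct indices, $\mathbb EZ_{\mathbf a}=1$ and $\mathbb EZ_{\mathbf a}^2\le e^{(\beta+4\gamma)K}\le Re^{-\gamma K}$. For large $R$ we have $n\ge R/(2(KL+1))$, and therefore

$$\mathbb E\|\bar{\mathbf T}-\mathbf u^{\otimes K}\|^2\le e^{-2K/L^2}+2(KL+1)e^{-\gamma K}+\frac{4K^2e^{2\gamma LK}}p .$$

For suitable $c_0$ and $R_0$, this is at most $\frac12R^{-c_0}$ when $R\ge R_0$ and $p$ is large.

By Markov's inequality, the error is at most $R^{-c_0}$ with probability at least $1/2$. By (11) and Hoeffding's inequality, all $n$ masks have at least $\epsilon p$ zeros with probability tending to one, uniformly in $i$. So some realization has both properties.

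Doing this for each $i$ gives an admissible $\mathbf W$ with $e_K(i)\le R^{-c_0}$ for all $i$. Lemma 1(i) and (ii) yield $\mathcal L\le D_\sigma(K)+R^{-c_0}\|\sigma\|^2$. The choice of $\gamma$ gives $D_\sigma(K)\le D_\sigma((1-\delta)\log R/\beta)$, which completes the proof. ∎

### A.5 Gaussian moments of ReLU and sign

Let $\sigma_y(z)=\max(z-y,0)$. By Gaussian integration by parts, its $k$-th Hermite coefficient is $\varphi(y)h_{k-2}(y)/\sqrt{k(k-1)}$ for $k\ge2$. The $k$-th coefficient of ${\rm sign}$ is $2\varphi(0)h_{k-1}(0)/\sqrt k$ for $k\ge1$.

Uniformly for $y$ in compact sets (Szegő, 1975, §8.22),

$$\sqrt{\varphi(y)}\,h_k(y)=(\pi^2k)^{-1/4}\Big[\cos\big(y\sqrt{k+1/2}-k\pi/2\big)+o(1)\Big].$$

Hence $\varphi(y)\big(h_k(y)^2+h_{k+1}(y)^2\big)\sim1/(\pi\sqrt k)$. Summing consecutive pairs of terms gives, as $K\to\infty$ and uniformly for $y$ in compact sets,

$$D_{\sigma_y}(K)\sim\frac{\varphi(y)}{3\pi}K^{-3/2},\qquad D_{\rm sign}(K)\sim(2/\pi)^{3/2}K^{-1/2}.\tag{12}$$

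In particular, $D_{\rm ReLU}(K)\sim\frac23(2\pi K)^{-3/2}$.

### A.6 Proofs of the corollaries

**Corollary 1.** Part (i) follows from Theorem 1 and (12), because $R^{-1/25}\le q^{-3}R^{-1/100}$ when $R\ge q^{100}$. Part (iii) follows from Theorem 2 and (12) by letting $R\to\infty$ and then $\delta\to0$.

For (ii), it suffices to treat large $R$. Run Algorithm 1 with $q=3$. All its weight vectors have norm at most one. Its output is thus a sum of at most $R$ terms $g_j(\mathbf w_j^{\sf T}\mathbf x/\|\mathbf w_j\|)$. The $g_j$ are polynomials of degree at most $K\le\log R$, and $\sum_j\|g_j\|\le R^{0.24}\|\sigma\|$ by (9).

Split $[-\log R,\log R]$ into $R$ cells of length $\zeta=2\log R/R$. Replace each $g=g_j$ by its value at the left endpoint on each cell, and by zero outside the interval.

For large $R$, the density $\varphi$ varies by a factor at most two on each cell. The squared error inside the interval is therefore at most

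$$2\zeta^2\|g'\|^2\le2\zeta^2K\|g\|^2 .$$

Outside the interval, the Cauchy–Schwarz inequality and hypercontractivity (Janson, 1997) bound it by $3^K\|g\|^2\,\mathbb P(|z|>\log R)^{1/2}$.

Each $g_j$ thus changes by at most $R^{-1/2}\|g_j\|$ in $L^2$, and the output changes by at most $R^{-1/4}\|\sigma\|$. Each step function is a linear combination of $R+1$ functions (1), with a common $s_-$ below the interval and with $s_+$ running over the endpoints. A zero weight vector contributes a constant, which needs one such function.

The widening factor becomes at most $R(R+1)$. This changes its logarithm by a bounded factor, which proves (ii). ∎

**Corollary 2.** Condition on $\mathbf x_0$. The compressed network is still a sum of functions of the $\mathbf w_j^{\sf T}\mathbf x$. The $i$-th original neuron becomes $\varsigma\,\sigma_{y_i}(\mathbf u_i^{\sf T}\mathbf x)$, with $y_i=-\mathbf u_i^{\sf T}\mathbf x_0/\varsigma$.

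Let $k_0=\lfloor K^*\rfloor+1$. By Lemma 1(ii) and (iii), the conditional squared error is at least

$$\frac{\varsigma^2}{2m}\sum_ie_{k_0-t}(i)\,D_{\sigma_{y_i}}(K^*).$$

The numbers $e_{k_0-t}(i)$ do not depend on $\mathbf x_0$. For each $i$, Markov's inequality gives $|y_i|\le\sqrt{2V}/\varsigma$ with probability at least $1/2$. On this event, (12) and the monotonicity of $D$ in $K$ give $D_{\sigma_{y_i}}(K^*)\ge c'(1+K^*)^{-3/2}$, where $c'>0$ depends only on $\varsigma$ and $V$. Take expectations and apply (7). ∎

**Corollary 3.** Using the class $\mathbf O^{\sf T}\mathcal Q_q$ is equivalent to using $\mathcal Q_q$ and replacing each $\mathbf u_i$ by $\mathbf O\mathbf u_i$. This leaves $\mathbf G_t$ unchanged.

Let $\Delta=1/(8q)$. Call a vector *regular* if no interval of length $3\Delta$ contains more than $p/(5q)$ of its entries. Such an interval has Gaussian measure less than $0.15/q$. For a fixed orthogonal $\mathbf O'$, the DKW inequality and concentration of the Gaussian norm show that $\mathbf O'\mathbf u_i$ fails to be regular with probability at most $e^{-c_qp}$, for some $c_q>0$ and all large $p$. These events are independent. So at least $m/2$ of them occur with probability at most $2^me^{-c_qpm/2}$.

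Let $\zeta=\Delta/\sqrt{20q}$. The orthogonal group has a $\zeta$-net in operator norm with at most $(3/\zeta)^{p^2}$ points. Since $m/p\to\infty$, a union bound and the Borel–Cantelli lemma show that, for large $p$, every $\mathbf O'$ in the net makes at least $m/2$ of the vectors regular.

Given $\mathbf O$, choose $\mathbf O'$ in the net within distance $\zeta$. The vectors $\mathbf O\mathbf u_i$ and $\mathbf O'\mathbf u_i$ differ by more than $\Delta$ in at most $p\zeta^2/\Delta^2=p/(20q)$ entries. If $\mathbf O'\mathbf u_i$ is regular, no interval of length $\Delta$ therefore contains more than $p/(5q)+p/(20q)=p/(4q)$ entries of $\mathbf O\mathbf u_i$.

Apply (6) to these indices, with $t=3d+1$. Their Gram matrix has norm at most $3/2$ by (G3), so

$$\sum_ie_{t+r}(i)\ge\frac m2-\frac32Rm\,e^{-r\Delta^2/8}\ge\frac m4\qquad\text{for }r\ge512q^2\log(6R).$$

Lemma 1(iii) completes the proof. ∎
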